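\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\piA}{\pi_{\mathrm{A}}^*}
\newcommand{\piWA}{\pi_{\mathrm{WA}}^*}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\doop}{\operatorname{do}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{On the Exact Value of Interventions for World-Model Policy
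Learning: Minimax Regret at Every Depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu (2026) separated world-model policy learning from observational imitation
by a one-step example: every observational learner has worst-case regret at
least $1/4$, while one intervention gives regret zero. The example depends on
an action that is never demonstrated. We determine the size of the separation
for every horizon and every per-episode intervention budget when all actions
are demonstrated but the demonstrator has private information.

A learner of depth $k$ sees the demonstrator's proposed actions, may
adaptively override at most $k$ of them per episode, and receives the exact
law of every such experiment. Suppose that private information moves each
action probability at time $t$ within a known interval whose endpoints have
ratio $\lambda_t\in(0,1)$. We prove that the minimax regret over closed-loop
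policies equals the error of an explicit approximation problem. For horizon
$T$ and constant $\lambda$, it is
\[
  \min_{\deg q\le k}\ \max_{j\in\{0,\dots,T\}}\ \bigl|1-\lambda^jq(j)\bigr|,
\]
and every additional override, up to $T$, strictly lowers it. Planning in an
explicit world model attains this value.

The regret falls from nearly one to nearly zero at the critical depth
$D=\sum_t(1-\lambda_t)/(1+\lambda_t)$. For constant $\lambda$, the transition
has width of order $T^{1/3}$, and we bound both of its tails from above and
below. With two actions, each demonstrated with probability at least $\eta$ in
every hidden state, the critical depth is $(1-2\eta)T$. At any smaller fraction
of the horizon, there are families on which every learner has regret
$1-e^{-\Omega(T)}$, although a single fully controlled episode finds an optimal
policy with probability $1-e^{-\Omega(T)}$.
\end{abstract}

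% ============================================================
\section{Introduction}
\label{sec:intro}
% ============================================================

A controller can use a prediction of the future in two ways. It can generate a
future resembling the demonstrations and decode an action from it, or it can
compare the futures caused by different actions. Yu \cite{yu} showed that the
first method, world-action imitation, has the same population target as
behavior cloning. The second, world-model policy learning, can do better, but
may need information that demonstrations do not contain.

The strongest separation in \cite{yu} is the theorem on the \emph{strict value
of interventional information}. It gives two one-step environments with the
same observational law, for which the worst-case regrets are
\[
\begin{array}{ll}
\text{any observational learner:}&\text{at least }1/4,\\
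\text{behavior cloning and world-action imitation:}&1/2,\\
\text{a learner with one intervention:}&0.
\end{array}
\]
The demonstrator in this example never takes one of the two actions, and the
intervention consists of trying it.

This leaves open how large the separation is when every action is
demonstrated, and how much intervention closes it in a sequential task. The
second question has no one-step counterpart. After an experimenter overrides
some actions, the demonstrator still chooses the others, possibly using
information that the learner cannot see. The episode is then only partly
interventional.

We call the number of overrides allowed in an episode the \emph{depth}.
Depth zero is observation, and depth $T$ is full control. Following
\cite{yu}, we work with population laws, so our lower bounds hold for any
number of episodes.

\paragraph{Main results.}
Let $\lambda_t$ bound the influence of private information as in
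Assumption~\ref{ass:envelope}. Put $\theta_t=(1-\lambda_t)/(1+\lambda_t)$ and
$D=\sum_t\theta_t$.

\begin{enumerate}[leftmargin=2em]
\item \textbf{Exact regret at every depth.}
The minimax regret at depth $k$ equals an approximation error $E_k$
(Theorem~\ref{thm:exact}). Nonadaptive experiments attain it. The lower bound
allows adaptive experiments that see the demonstrator's proposals. For
constant $\lambda_t$, one more override gives zero regret on the extremal
families, so each depth is strictly separated from the next.

\item \textbf{A critical depth.}
The regret is exponentially close to one for $k\le(1-\gamma)D$ and
exponentially small for $k\ge(1+\gamma)D$. The bounds depend on the horizon
only through $D$ (Theorem~\ref{thm:threshold}).

\item \textbf{The transition window.}
For constant $\lambda_t$, the least depth that guarantees a small regret
$\epsilon$ exceeds $D$ by an amount of order
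$T^{1/3}\log^{2/3}(1/\epsilon)$, until full control is reached
(Theorem~\ref{thm:window} and Corollary~\ref{cor:depth}).

\item \textbf{Nearly maximal separation under positivity.}
With two actions, both well covered, the regrets $(1/4,1/2,0)$ above become
$(1-\epsilon,1-\epsilon,\epsilon)$ with $\epsilon=e^{-\Omega(T)}$. The first
entry now holds for learners with linearly many overrides per episode, and the
last uses one fully controlled episode (Theorem~\ref{thm:single}).
\end{enumerate}

We also show that, in this setting, the closed-loop equivalence of behavior
cloning and world-action imitation does not need the behavior-sufficiency
assumption of \cite{yu}.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:framework} sets up the model. Section~\ref{sec:imitation}
treats the two imitators. Section~\ref{sec:separation} states the separation
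theorems, and Section~\ref{sec:conclusion} concludes with their limitations.
The appendices contain the proofs and further remarks.

% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

\subsection{Imitation and world-action models}

Our framework and the four-part form of our separation statements come from
Yu \cite{yu}. That paper also proves that hidden confounding can prevent
identification under positivity, but gives no regret bound for this case.
Chang \cite{chang} uses observationally indistinguishable environments to
separate outcome-only learning from learning with interventions, for a loss
that measures causal misidentification. Morin et al.\ \cite{morin} study the
sample efficiency of inverse dynamics, a question distinct from
identification.

\subsection{Decisions under hidden confounding}

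Manski \cite{manski} and Stoye \cite{stoye} solve one-step minimax-regret
problems with incomplete outcome data. Our bound on private information is a
variant of the sensitivity models of Rosenbaum \cite{rosenbaum} and Tan
\cite{tan}. Namkoong et al.\ \cite{namkoong} show that small per-step
confounding can compound exponentially with the horizon. Kausik et al.\
\cite{kausik} prove error bounds for offline evaluation with and without
confounder memory. These works concern depth zero, and the compounding seen in
our formula for $E_0$ is the phenomenon described in \cite{namkoong}.

The closest qualitative result for positive depth is due to Saengkyongam and
Silva \cite{ss}: observational and single-variable interventional laws need
not identify a joint effect. They, and Keki\'c et al.\ \cite{kekic}, restore
identification through additive structure. Zhang et al.\ \cite{ztb} express
bounds from a given collection of experiments as optimization problems. We
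place no structural restriction on the dynamics and compute the worst-case
control regret as a function of depth.

\subsection{Polynomial approximation and duality}

We turn a dual solution of an approximation problem into indistinguishable
distributions, as Bogdanov et al.\ \cite{bivw} do for bounded
indistinguishability. Symmetrization is due to Minsky and Papert \cite{mp}.
Bounding such dual programs by complex analysis is an idea from population
recovery \cite{ms,psw}. For constant $\lambda$, our problem is to approximate
an exponential in relative error on the integers. Aggarwal and Alman
\cite{aa} treat absolute error on an interval.

Two further ideas guide the asymptotic analysis. Weighted polynomials attain
their norm on a range determined by their degree \cite{mhaskar}. Also, the
Taylor coefficients of the $n$th power of a Blaschke factor have transitions
of width $n^{1/3}$ at $n(1\mp\lambda)/(1\pm\lambda)$; see Borichev, Fouchet
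and Zarouf \cite{bfz} and the work of Szehr and Zarouf discussed there. We
prove directly all the estimates that we use.

% ============================================================
\section{Framework and Scope}
\label{sec:framework}
% ============================================================

\subsection{Environment and demonstrator}

An environment $\cM$ has horizon $T$, finite action and observation sets
$\cA$ and $\cO$, and a standard Borel hidden state space. It evolves by
\[
  S_0\sim\rho_0,\qquad O_t\sim\Omega(\cdot\mid S_t),\qquad
  S_{t+1}\sim P(\cdot\mid S_t,A_t).
\]
The visible history is $H_t=(O_0,A_0,\dots,O_t)$, with any task context
included in $O_0$. The trajectory is $\tau=H_T\in\cT$. Unless otherwise
indicated, $t$ ranges over $\{0,\dots,T-1\}$.

A policy is any stochastic kernel from histories to actions. Write
\[
  \pi(\tau)=\prod_t\pi(a_t\mid h_t),\qquad
  W(\tau)=P_{\cM}\bigl(o_{0:T}\mid\doop(a_{0:T-1})\bigr).
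\]
The function $W$ is the true action-conditioned world model, and the
trajectory law of $\pi$ is $P^\pi_{\cM}(\tau)=\pi(\tau)W(\tau)$. For a known
utility $U:\cT\to[0,1]$, let
\[
  J_{\cM}(\pi)=\sum_\tau\pi(\tau)W(\tau)U(\tau),\qquad
  \Reg_{\cM}(\pi)=\max_{\pi'}J_{\cM}(\pi')-J_{\cM}(\pi).
\]
The comparator $\pi'$ also sees only the visible history.

The demonstrator proposes an action
$\tilde A_t\sim\mu_t(\cdot\mid S_{0:t},H_t)$. Executing every proposal gives
the observational law $p_\mu$ and the visible behavior policy
$\pi_\mu(a\mid h)=p_\mu(a\mid h)$. We call $(\cM,\mu)$ an \emph{instance}.

As in \cite{yu}, $\piA$ minimizes the population log loss for predicting $A_t$
from $H_t$. For a future label $Y$ that is a function of the trajectory,
$\piWA$ samples from the population log-loss predictor of $Y$ given $H_t$, and
then from that of $A_t$ given $(H_t,Y)$. All these predictor classes are
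unrestricted.

\subsection{Experiments and learner classes}

\begin{definition}[Depth]
An \emph{experiment} is a rule that chooses $A_t$ as a function of
$(H_t,\tilde A_0,\dots,\tilde A_t)$. It is a \emph{depth-$k$ experiment} if,
for all observations and proposals, $A_t\ne\tilde A_t$ at no more than $k$
times. Its record is $(\tau,\tilde A_{0:T-1})$. A \emph{depth-$k$ learner}
receives the exact law of the record of every depth-$k$ experiment and outputs
a policy, possibly at random.
\end{definition}

Randomized experiments are mixtures of these rules and give no further
information. Every observational population learner of \cite{yu} is a
depth-zero learner. Setting the actions at $k$ fixed times is a depth-$k$
experiment. The regret of a randomized learner means its expected regret.

\subsection{Scope of the comparison}

\begin{assumption}[Bounded private influence]
\label{ass:envelope}
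There are known numbers $\lambda_t\in(0,1)$ and known functions
$u_t(a\mid h)>0$ such that, for all arguments,
\[
  \lambda_t\,u_t(a\mid h)\le\mu_t(a\mid s_{0:t},h)\le u_t(a\mid h).
\]
\end{assumption}

We make this assumption throughout. It implies positivity in every hidden
state. Conversely, suppose that $|\cA|=K\ge2$ and that the demonstrator is
\emph{$\eta$-positive}, meaning that $\mu_t\ge\eta$ everywhere, where
$0<\eta<1/K$. Then the assumption holds with
\begin{equation}
\label{eq:eta}
  u_t=1-(K-1)\eta,\qquad \lambda_t=\frac{\eta}{1-(K-1)\eta}.
\end{equation}
Thus it covers any privileged expert whose actions are mixed with uniform
exploration noise at a known rate.

A \emph{family} $\mathfrak F$ is a set of instances with common
$T,\cA,\cO,U,(u_t)$ and $\blam=(\lambda_t)$. The learner may know the family.
The minimax regret at depth $k$ is
\[
  \mathfrak R_k(\blam)=\sup_{\mathfrak F}\ \inf_{L\text{ of depth }k}\
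  \sup_{(\cM,\mu)\in\mathfrak F}\Reg_{\cM}(L).
\]

\subsection{An approximation problem}

For $0\le k\le T$, define
\begin{equation}
\label{eq:E}
  E_k=E_k(\blam)=\min_{(c_I)}\ \max_{\xi\in\prod_t[\lambda_t,1]}
  \Bigl|1-\sum_{|I|\le k}c_I\prod_{t\notin I}\xi_t\Bigr|,
\end{equation}
where $I$ ranges over sets of times and the $c_I$ are real. Also define
\[
  \theta_t=\frac{1-\lambda_t}{1+\lambda_t},\qquad D=\sum_t\theta_t.
\]
When $\lambda_t$ is constant, we drop the subscripts on $\lambda$ and
$\theta$.

For $x\in\{0,1\}^T$, let $\blam^x=\prod_t\lambda_t^{x_t}$. A \emph{witness of
order $n$} is a function $\varsigma:\{0,1\}^T\to\mathbb R$ such that
\[
  \sum_x|\varsigma(x)|=1,\qquad
  \sum_x\varsigma(x)\blam^xg(x)=0
  \quad\text{for every polynomial $g$ of degree less than $n$.}
\]
Its \emph{bias} is $\sum_x\varsigma(x)$. For a power series $f=\sum_jf_jz^j$,
we write $\|f\|_1=\sum_j|f_j|$.

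\begin{lemma}[Dual and univariate forms]
\label{lem:dual}
Let $0\le k<T$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $E_k$ is the largest bias of a witness of order $k+1$.
\item $E_0=(1-\prod_t\lambda_t)/(1+\prod_t\lambda_t)$,
$E_{T-1}=\prod_t\theta_t$, and $E_T=0$.
\item If $\lambda_t$ is constant, then $E_{k+1}<E_k$ and
\begin{align}
  E_k&=\min_{\deg q\le k}\ \max_{j\in\{0,\dots,T\}}|1-\lambda^jq(j)|
  \label{eq:primal}\\
  &=\max\bigl\{\sigma(1):\sigma\in\mathbb R[z],\ \deg\sigma\le T,\
  \|\sigma\|_1=1,\ (z-\lambda)^{k+1}\text{ divides }\sigma\bigr\}.
  \label{eq:dual}
\end{align}
\end{enumerate}
\end{lemma}

Appendix~\ref{app:dual} contains the proof.

% ============================================================
\section{Observational Equivalence Without Behavior Sufficiency}
\label{sec:imitation}
% ============================================================

The trajectory-level equivalence in \cite{yu} is stated for demonstrators that
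use only the visible history. Under bounded private influence, the two
imitators still agree exactly, and their distance from the demonstrator can be
bounded.

\begin{proposition}[Closed-loop equivalence]
\label{prop:imitation}
In every instance,
$P_{\cM}^{\piWA}=P_{\cM}^{\piA}=P_{\cM}^{\pi_\mu}$, and
\[
  \TV\bigl(p_\mu,P_{\cM}^{\pi_\mu}\bigr)
  \le\Bigl(\frac12\sum_t\frac{\theta_t^2}{1-\theta_t^2}\Bigr)^{1/2}.
\]
\end{proposition}

Appendix~\ref{app:imitation} contains the proof. For weak confounding, this
bound depends on $\sum_t\theta_t^2$, whereas regret will depend on
$\sum_t\theta_t$. If $\theta_t=T^{-3/4}$, both imitators reproduce the
demonstrations up to total variation $O(T^{-1/4})$. Yet the results below show
that the minimax regret tends to one even with $T^{1/4}/2$ overrides per
episode.

% ============================================================
\section{Partial Intervention and Exact Decision Separation}
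\label{sec:separation}
% ============================================================

\subsection{Converting partial interventions into a world model}

For a trajectory $\tau$ and a set of times $I$, let $p_I(\tau)$ be the
probability of $\tau$ when the actions at times in $I$ are set to those of
$\tau$ and all other proposals are executed. With optimal coefficients from
\eqref{eq:E}, define
\begin{equation}
\label{eq:model}
  \widehat W(\tau)=\sum_{|I|\le k}c_I\,
  \frac{p_I(\tau)}{\prod_{t\notin I}u_t(a_t\mid h_t)},
  \qquad
  \pi_{\mathrm{WM}}\in\operatorname*{arg\,max}_\pi
  \sum_\tau\pi(\tau)\widehat W(\tau)\bigl(U(\tau)-\tfrac12\bigr).
\end{equation}
The model $\widehat W$ need not be normalized, and it does not depend on the
utility.

\begin{proposition}[A world model with uniform relative error]
\label{prop:model}
In every instance,
\[
  |\widehat W(\tau)-W(\tau)|\le E_kW(\tau)\quad\text{for all }\tau,
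  \qquad\text{and}\qquad
  \Reg_{\cM}(\pi_{\mathrm{WM}})\le E_k.
\]
\end{proposition}

Appendix~\ref{app:model} contains the proof. Each override deletes one factor
from the demonstrator's likelihood. The coefficients $c_I$ combine the
remaining products into a function that is nearly independent of the hidden
states.

\subsection{The exact value of interventional information}

Our main theorem shows that this planner is minimax optimal.

\begin{theorem}[Exact separation at every depth]
\label{thm:exact}
For all $T\ge1$, $\blam\in(0,1)^T$ and $0\le k\le T$,
\[
  \mathfrak R_k(\blam)=E_k(\blam).
\]
More precisely, for every $k<T$ and $K\ge3$, there is a finite family with $K$
actions and a common demonstrator such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item every depth-$k$ experiment has the same law in all instances;
\item every depth-$k$ learner has worst-case regret at least
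$\bigl(1-(K-1)^{-T}\bigr)E_k$;
\item in every instance, $\piA$ and $\piWA$ have regret at least
$\frac{1+E_k}{2}\bigl(1-\prod_t(1+\lambda_t)^{-1}\bigr)$;
\item if $E_{k+1}<E_k$, which always holds for constant $\lambda_t$, a
depth-$(k+1)$ learner identifies the instance and has zero regret.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. The learner in \eqref{eq:model}
fixes its intervention times in advance and ignores discarded proposals.
Hence adaptivity, access to proposals, and even knowledge of the demonstrator's
kernel do not lower the minimax regret.

\subsection{The critical depth}

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
Let $T\ge1$, $\blam\in(0,1)^T$ and $0\le k<T$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $k+1\ge D$, then
\[
  E_k\le\exp\Bigl(-\frac{(k+1-D)^{3/2}}{2\sqrt{k+1}}\Bigr).
\]
\item For each $\gamma\in(0,1)$, there are $c,C>0$ depending only on $\gamma$
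such that $k\le(1-\gamma)D$ implies $E_k\ge1-Ce^{-cD}$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:above} and~\ref{app:below}.
For constant $\lambda_t$, we can describe the whole transition.

\begin{theorem}[Transition window]
\label{thm:window}
Let $\lambda_t=\lambda$ for all $t$. For $0\le k<T$, put
\[
  d=k+1-\theta T,\qquad \chi=\frac{|d|^{3/2}}{\sqrt T}.
\]
There are $c,C>0$ depending only on $\lambda$ such that
\[
\begin{aligned}
  ce^{-C\chi}&\le E_k\le e^{-\chi/2}&&\text{if }d\ge0,\\
  ce^{-C\chi}&\le 1-E_k\le Ce^{-c\chi}&&\text{if }d\le0.
\end{aligned}
\]
\end{theorem}

Appendix~\ref{app:window} contains the proof.

\begin{corollary}[Depth needed for a given regret]
\label{cor:depth}
Fix $\lambda$, and let $k^*(\epsilon)$ be the least $k$ with
$\mathfrak R_k\le\epsilon$. There is $\epsilon_0>0$ such that, whenever
$\theta^T\le\epsilon\le\epsilon_0$,
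\[
  k^*(\epsilon)-\theta T\asymp T^{1/3}\log^{2/3}(1/\epsilon).
\]
Here $\epsilon_0$ and the implied constants depend only on $\lambda$. For
$0\le\epsilon<\theta^T$, we have $k^*(\epsilon)=T$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dual}(ii), $k^*<T$ exactly when $\epsilon\ge\theta^T$. The
upper bound follows from $E_k\le e^{-\chi/2}$. At $k=\lceil\theta T\rceil-1$
we have $0\le d<1$, so $E_k\ge ce^{-C}$. For small $\epsilon_0$, monotonicity
therefore gives $d\ge0$ at $k^*$. Then $ce^{-C\chi}\le\epsilon$ forces
$d\ge c'T^{1/3}\log^{2/3}(1/\epsilon)\ge2$, and $k^*-\theta T=d-1\ge d/2$.
\end{proof}

\subsection{Separation from a single controlled episode}

The threshold is already attained on any fixed action set with an
$\eta$-positive demonstrator. Below it, one fully controlled episode can be
worth more than all depth-$k$ population laws together.

\begin{theorem}[Nearly maximal separation under positivity]
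\label{thm:single}
Fix $K\ge2$ and $0<\eta<1/K$, and let
$\theta=(1-K\eta)/(1-(K-2)\eta)$. There are $c,C>0$ depending only on $K$ and
$\eta$ with the following property. Suppose that $k+1\le\theta T$, and put
\[
  \epsilon=C\exp\bigl(-c(\theta T-k-1)^{3/2}/\sqrt T\bigr).
\]
Then there is a finite family with $K$ actions and a common $\eta$-positive
demonstrator such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item every depth-$k$ experiment has the same law in all instances;
\item every depth-$k$ learner has worst-case regret at least $1-\epsilon$;
\item in every instance, $\piA$ and $\piWA$ have regret at least $1-\epsilon$;
\item a learner that runs one fully controlled episode outputs a policy with
zero regret with probability at least $1-\epsilon$, in every instance.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:single} contains the proof. The fraction $\theta$ cannot be
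increased: by \eqref{eq:eta}, Proposition~\ref{prop:model} and
Theorem~\ref{thm:threshold}(i), any larger fraction gives regret
$e^{-\Omega(T)}$ on every $\eta$-positive instance. For two actions,
$\theta=1-2\eta$. Positivity also makes some failure probability in (iv)
unavoidable; see Appendix~\ref{app:zero}.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

The advantage of interventional information survives full action coverage and
can span almost the whole range of the utility. At each depth, the worst-case
regret that remains is exactly $E_k$, and planning in the model
\eqref{eq:model} attains it. Each time step contributes
$(1-\lambda_t)/(1+\lambda_t)$ to the depth required for near-optimal control.
The results have the following limits.

\textbf{Population information.}
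The optimal learner uses exact experimental laws.
Appendix~\ref{app:sample} gives a finite-sample version with exponentially
many episodes. We do not determine the best tradeoff between depth and sample
size, or the cost of planning.

\textbf{Known bounds on the demonstrator.}
If $\mu_t/\pi_\mu$ lies in a known interval $[\alpha,\beta]$ with
$0<\alpha<\beta$, and $\pi_\mu>0$, our upper bounds apply with
$u_t=\beta\pi_\mu$ and $\lambda_t=\alpha/\beta$. We do not claim that they are
sharp for this smaller class.

\textbf{Worst-case families.}
The identity $\mathfrak R_k=E_k$ takes a supremum over finite action sets.
Three actions attain it within a factor $1-2^{-T}$. The hard instances have
hidden variables correlated across time, and more structured environments may
need less depth.

\textbf{Constants in the window.}
Theorem~\ref{thm:window} assumes constant $\lambda_t$ and determines the tail
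exponents only up to constant factors.

\appendix

% ============================================================
\section{Proofs}
% ============================================================

\subsection{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}

The expression inside the absolute value in \eqref{eq:E} is affine in each
$\xi_t$. The maximum is therefore attained at a vertex
$\xi_t=\lambda_t^{x_t}$, where
\[
  \prod_{t\notin I}\xi_t=\blam^x\prod_{t\in I}\lambda_t^{-x_t}.
\]
On $\{0,1\}$, the function $\lambda_t^{-x_t}$ is affine and nonconstant. The
products $\prod_{t\in I}\lambda_t^{-x_t}$ with $|I|\le k$ thus span the
polynomials of degree at most $k$ on the cube. So $E_k$ is the $\ell^\infty$
distance from $1$ to the subspace $\{\blam^xg(x):\deg g\le k\}$, which is
proper for $k<T$. Duality between $\ell^\infty$ and $\ell^1$ gives (i).

For $k=0$, we minimize $\max\{|1-c|,|1-c\prod_t\lambda_t|\}$ over $c$, which
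gives the stated value. For $k=T$, the subspace contains every function. For
$k=T-1$, it has codimension one, and the only witnesses are
$\pm\prod_t\bigl[(-\lambda_t)^{1-x_t}/(1+\lambda_t)\bigr]$. Their biases are
$\pm\prod_t\theta_t$. This proves (ii), and shows that $0<E_k<1$ for $k<T$.

Now let $\lambda_t=\lambda$. A multilinear monomial of degree $m$ has average
$\binom jm/\binom Tm$ over the points of Hamming weight $j$. Averaging $g$ over
permutations does not increase the error, which proves \eqref{eq:primal}.
For $\sigma(z)=\sum_j\sigma_jz^j$,
\begin{equation}
\label{eq:pairing}
  \sum_j\sigma_j\lambda^jq(j)
  =\Bigl[q\Bigl(z\frac{d}{dz}\Bigr)\sigma\Bigr](\lambda).
\end{equation}
This vanishes for every $q$ of degree at most $k$ exactly when $\sigma$
vanishes to order at least $k+1$ at $\lambda$. Duality gives \eqref{eq:dual}.

Finally, let $q$ and $\sigma$ be any optimizers. Since
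$E_k=\sum_j\sigma_j(1-\lambda^jq(j))$, the number $\lambda^{-j}-q(j)$ has the
sign of $\sigma_j$ whenever $\sigma_j\ne0$. The function
$s\mapsto\lambda^{-s}-q(s)$ has at most $k+1$ real zeros, because its
$(k+1)$st derivative never vanishes. So the coefficients of $\sigma$ have at
most $k+1$ sign changes. By Descartes' rule of signs, its zero at $\lambda$
has multiplicity at most $k+1$. If $E_{k+1}=E_k>0$, then $k+1<T$, and an
optimizer of \eqref{eq:dual} for $k+1$ would be an optimizer for $k$ with a
zero of multiplicity at least $k+2$. Hence $E_{k+1}<E_k$.
\qed

\subsection{Proof of Proposition~\ref{prop:imitation}}
\label{app:imitation}

At a history of positive $p_\mu$-probability, the log-loss minimizers are the
true conditionals. As in \cite{yu}, the identity
$\sum_yp_\mu(y\mid h)p_\mu(a\mid h,y)=\pi_\mu(a\mid h)$ then shows that the
three policies agree there. Since $\mu_t>0$ everywhere, each history reachable
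by any policy has positive $p_\mu$-probability. The three trajectory laws are
therefore equal.

Compare the joint laws of hidden states and trajectory under $\mu$ and under
$\pi_\mu$. By the chain rule and the bound of relative entropy by chi-square
divergence, their relative entropy is at most
\[
  \sum_t\E_\mu\sum_a
  \frac{\operatorname{Var}_\mu\bigl(\mu_t(a\mid S_{0:t},H_t)\mid H_t\bigr)}
       {\pi_\mu(a\mid H_t)}.
\]
A variable in $[\lambda u,u]$ with mean $m$ has variance at most
\[
  (u-m)(m-\lambda u)=\frac{(\lambda u-\lambda m)(m-\lambda u)}{\lambda}
  \le\frac{(1-\lambda)^2}{4\lambda}m^2=\frac{\theta^2}{1-\theta^2}m^2.
\]
Apply this with $m=\pi_\mu(a\mid H_t)$, and then use Pinsker's inequality and
marginalize out the states.
\qed

\subsection{Proof of Proposition~\ref{prop:model}}
\label{app:model}

Fix $\tau$, and define a nonnegative measure on state sequences by
\[
  m_\tau(ds_{0:T})=\rho_0(ds_0)\prod_{t=0}^{T-1}P(ds_{t+1}\mid s_t,a_t)
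  \prod_{t=0}^{T}\Omega(o_t\mid s_t).
\]
Its total mass is $W(\tau)$, and
$p_I(\tau)=\int\prod_{t\notin I}\mu_t(a_t\mid s_{0:t},h_t)\,dm_\tau$. Put
\[
  \xi_t=\frac{\mu_t(a_t\mid s_{0:t},h_t)}{u_t(a_t\mid h_t)}\in[\lambda_t,1].
\]
Then
\[
  |\widehat W(\tau)-W(\tau)|
  \le\int\Bigl|\sum_{|I|\le k}c_I\prod_{t\notin I}\xi_t-1\Bigr|\,dm_\tau
  \le E_kW(\tau).
\]
Every policy satisfies $\sum_\tau\pi(\tau)W(\tau)=1$, and
$|U-\frac12|\le\frac12$. The objective in \eqref{eq:model} thus differs from
$J_{\cM}(\pi)-\frac12$ by at most $E_k/2$, uniformly in $\pi$. Its maximizer,
which exists by compactness, has regret at most $E_k$.
\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

Both of our lower-bound families have the following form. Instances are
indexed by a key $\kappa$. Hidden variables, including a vector
$X\in\{0,1\}^{T'}$ with $T'\le T$, are drawn at time zero. The state stores
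these variables and the executed actions. The observations
$O_0,\dots,O_{T-1}$ are constant, and $O_T$ is a function of the final state.
The demonstrator is strictly positive and does not depend on $\kappa$. Its
kernel depends only on $X_t$ for $t<T'$ and is constant for $t\ge T'$.

In such a family, the action sequence of any policy is independent of the
hidden variables. Let $F_\kappa(x,o\mid a)$ be the probability of
$\{X=x,\ O_T=o\}$ when the fixed sequence $a$ is executed.

\begin{lemma}[Hiding the key]
\label{lem:hide}
Let $\varsigma$ be a witness of order $k+1$ for $(\lambda_t)_{t<T'}$. Suppose
that each action sequence $a$ satisfies one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $F_\kappa(\cdot,\cdot\mid a)$ does not depend on $\kappa$;
\item as functions of $x$, $\prod_t\mu_t(a_t\mid x)$ is a multiple of
$\blam^x$, and $F_\kappa(x,o\mid a)-F_{\kappa'}(x,o\mid a)$ is a multiple of
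$\varsigma(x)$ for all $\kappa,\kappa',o$.
\end{enumerate}
Then the law of every depth-$k$ experiment is independent of $\kappa$.
\end{lemma}

\begin{proof}
Fix an experiment. The proposal sequence $\tilde a$ determines the executed
sequence $a$, and they differ in at most $k$ places. The probability of the
record $(\tilde a,o)$ is
\[
  \sum_xF_\kappa(x,o\mid a)\,g(x)\prod_t\mu_t(a_t\mid x),
  \qquad
  g(x)=\prod_{t:\,\tilde a_t\ne a_t}
  \frac{\mu_t(\tilde a_t\mid x)}{\mu_t(a_t\mid x)}.
\]
Case (a) is immediate. The function $g$ depends on at most $k$ bits, so it has
degree at most $k$. In case (b), the difference between two keys is a multiple
of $\sum_x\varsigma(x)\blam^xg(x)=0$.
\end{proof}

\paragraph{Construction.}
Let $k<T$ and $T'=T$. Take a witness $\varsigma=\varsigma_+-\varsigma_-$ of
order $k+1$ and bias $E=E_k$. Its positive and negative parts have masses
$(1+E)/2$ and $(1-E)/2$. Draw $X$ from $|\varsigma|$. Let
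$\cA=\{0,\dots,K-1\}$ and
\[
  \mu_t(0\mid x)=\frac{\lambda_t^{1-x_t}}{1+\lambda_t},\qquad
  \mu_t(a\mid x)=\frac{\lambda_t^{x_t}}{(K-1)(1+\lambda_t)}\quad(a\ne0).
\]
Assumption~\ref{ass:envelope} holds with
$u_t(a\mid h)=\max_x\mu_t(a\mid x)$.

Call an action sequence \emph{open} if it contains no $0$. The keys are the
$N=(K-1)^T$ open sequences. In instance $\kappa$, let
\[
  U=O_T=
  \begin{cases}
    \one\{\varsigma(X)>0\},&a=\kappa,\\
    \one\{\varsigma(X)<0\},&a\text{ is open and }a\ne\kappa,\\
    0,&a\text{ is not open}.
  \end{cases}
\]
The three kinds of sequence have values $(1+E)/2$, $(1-E)/2$ and $0$.

\paragraph{Part (i).}
Sequences that are not open satisfy condition (a) of Lemma~\ref{lem:hide}. For
an open sequence, $\prod_t\mu_t(a_t\mid x)$ is a multiple of $\blam^x$, and
\begin{equation}
\label{eq:F}
  F_\kappa(x,1\mid a)=\varsigma_-(x)+\varsigma(x)\one\{a=\kappa\},\qquad
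  F_\kappa(x,0\mid a)=\varsigma_+(x)-\varsigma(x)\one\{a=\kappa\}.
\end{equation}
So condition (b) holds.

\paragraph{Part (ii).}
By (i), the learner's output has the same law for every key. Some key $\kappa$
is therefore played with probability at most $1/N$. In instance $\kappa$,
every other sequence has regret at least $E$.

\paragraph{Part (iii).}
At time $t$, the policy $\pi_\mu$ avoids action $0$ with probability at most
$(1+\lambda_t)^{-1}$, whatever the history. Its value is at most
$\frac{1+E}2\prod_t(1+\lambda_t)^{-1}$. Apply
Proposition~\ref{prop:imitation}.

\paragraph{Part (iv).}
If $E_{k+1}<E_k$, then $\varsigma$ is not a witness of order $k+2$. Some set
$I$ of size $k+1$ therefore has
$\Delta=\sum_x\varsigma(x)\prod_{t\notin I}\lambda_t^{x_t}\ne0$. Let $\tau$
have open action sequence $a$ and final observation $1$. By \eqref{eq:F},
\[
  p_I(\tau)=\alpha+\beta\Delta\one\{a=\kappa\},
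\]
where $\alpha$ and $\beta>0$ do not depend on $a$ or $\kappa$. The
depth-$(k+1)$ laws thus determine $\kappa$, and playing $\kappa$ has zero
regret.

Letting $K\to\infty$ in (ii) gives $\mathfrak R_k\ge E_k$.
Proposition~\ref{prop:model} gives the reverse inequality and the case $k=T$.
\qed

\subsection{Proof of Theorem~\ref{thm:threshold}(i)}
\label{app:above}

Put $n=k+1$. We may assume that $n>D$. Let $\varsigma$ be a witness of order
$n$ and bias $E_k$, and define
\[
  z_t(y)=\frac{y+\lambda_t}{1+\lambda_ty},\qquad
  F(y)=\sum_x\varsigma(x)\prod_tz_t(y)^{x_t}.
\]
We have
$z_t(y)^{x_t}=\lambda_t^{x_t}\bigl[1+x_t(z_t(y)/\lambda_t-1)\bigr]$, and
$z_t(y)/\lambda_t-1$ vanishes at $y=0$. The coefficient of $y^m$ in the
product is therefore $\blam^x$ times a polynomial in $x$ of degree at most
$m$. Hence $F$ vanishes to order at least $n$ at zero.

Each $z_t$ preserves the unit disk and its exterior. The Schwarz lemma gives
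$|F(y)|\le|y|^n$ for $|y|\le1$. For $|y|\ge1$ away from the poles, the
triangle inequality gives $|F(y)|\le\prod_t|z_t(y)|$.

Substitute $y=(1-\zeta)/(1+\zeta)$, so that
$z_t=(1-\theta_t\zeta)/(1+\theta_t\zeta)$. As a function of $\zeta$, $F$ is
analytic in $|\zeta|<1$ and equals $E_k$ at the origin. The first bound holds
for $\Re\zeta\ge0$, and the second for $\Re\zeta\le0$. For $0<s<1$, termwise
integration gives
\[
  \Psi(s):=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}
  \log\Bigl|\frac{1+se^{i\phi}}{1-se^{i\phi}}\Bigr|\,d\phi
  =\frac2\pi\sum_{m\ge0}\frac{(-1)^ms^{2m+1}}{(2m+1)^2},
\]
so $\frac2\pi(s-s^3/9)\le\Psi(s)\le\frac2\pi s$. The mean-value inequality for
$\log|F|$ on $|\zeta|=s$ now yields
\[
  \log E_k\le\sum_t\Psi(\theta_ts)-n\Psi(s)
  \le\frac2\pi\Bigl(-(n-D)s+\frac{ns^3}9\Bigr).
\]
With $s=\sqrt{(n-D)/n}$, the right side is
$-\frac{16}{9\pi}(n-D)^{3/2}/\sqrt n$. Finally, $16/(9\pi)>1/2$.
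\qed

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}

Constants in this subsection depend only on $\lambda$. Put $n=k+1$ and
$E=E_k$. Let $V$ be the space of sequences $v_j=\lambda^jq(j)$, $j\ge0$, with
$\deg q<n$. Write
\[
  \|v\|_\infty=\sup_{j\ge0}|v_j|<\infty,\qquad
  \langle v,f\rangle=\sum_jv_jf_j,\qquad
  b(z)=\frac{z-\lambda}{1-\lambda z}.
\]
By \eqref{eq:pairing}, $\langle v,f\rangle=0$ whenever $\|f\|_1<\infty$ and
$f$ vanishes to order at least $n$ at $\lambda$. We write $\Log$ for the
principal logarithm.

\begin{lemma}[Localized estimate]
\label{lem:local}
There are $\delta_0,C_0>0$ with the following property. Let
$T^{-1/3}\le\delta\le\delta_0$, $T/2\le J\le2T$ and $B\ge0$. If a polynomial
$f$ satisfies $|f(z)|\le|z|^Je^{B|\Log z|}$ for $0<|z|\le1$, then every
$v\in V$ satisfies
\[
  |\langle v,f\rangle|\le\|v\|_\infty
  \exp\Bigl(\delta(n-\theta J)+C_0T\delta^3+\frac{C_0B^2}{T\delta}\Bigr).
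\]
\end{lemma}

\begin{proof}
Let $\omega=T^{1/3}$ and $w(z)=(1+\omega(1-z))^{-3}$. We first show that
\begin{equation}
\label{eq:wiener}
  \|wb^m\|_1\le C\qquad(0\le m\le T).
\end{equation}
Write $b(e^{is})=e^{i\phi(s)}$ for $|s|\le\pi$. Then
\[
  \phi'(s)=\frac{1-\lambda^2}{|1-\lambda e^{is}|^2}=\frac1\theta+O(s^2).
\]
Set $g(s)=e^{-i\lfloor m/\theta\rfloor s}w(e^{is})b(e^{is})^m$. Because
$\Re(1-e^{is})\ge0$, we have $|1+\omega(1-e^{is})|\ge c(1+\omega|s|)$. Since
$m\le\omega^3$, it follows that
\[
  |g(s)|\le\frac C{(1+\omega|s|)^3},\qquad
  |g'(s)|\le\frac{C(\omega+ms^2)}{(1+\omega|s|)^3}
  \le\frac{C\omega}{1+\omega|s|}.
\]
Thus $\|g\|_{L^2}^2\le C/\omega$ and $\|g'\|_{L^2}^2\le C\omega$. As in
Carlson's inequality, Cauchy--Schwarz and Parseval give
\[
  \Bigl(\sum_{j\in\mathbb Z}|\hat g_j|\Bigr)^2
  \le\sum_{j\in\mathbb Z}\frac1{\omega^2+j^2}\
     \sum_{j\in\mathbb Z}(\omega^2+j^2)|\hat g_j|^2\le C.
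\]
This proves \eqref{eq:wiener}.

Let $z(y)=(y+\lambda)/(1+\lambda y)$ be the inverse of $b$, and expand
$(f/w)(z(y))=\sum_ma_my^m$ for $|y|<1/\lambda$. The function
$f-\sum_{m<n}a_mwb^m$ vanishes to order at least $n$ at $\lambda$. Put
$z_s=z(e^{-\delta+is})$. By \eqref{eq:wiener} and Cauchy's formula,
\begin{equation}
\label{eq:cauchy}
  |\langle v,f\rangle|\le C\|v\|_\infty\sum_{m<n}|a_m|
  \le C\|v\|_\infty\frac{e^{n\delta}}\delta
  \int_{-\pi}^\pi\Bigl|\frac{f(z_s)}{w(z_s)}\Bigr|\,ds.
\end{equation}

Take $\delta_0=\frac12\log(1/\lambda)$. The function
$\log|z(e^{-\delta+is})|$ is smooth for $|\delta|\le\delta_0$. It is odd in
$\delta$, because $z(1/\bar y)=1/\overline{z(y)}$. Its $\delta$-derivative at
zero is $-(1-\lambda^2)/|1+\lambda e^{is}|^2\le-\theta-cs^2$. Hence
\[
  \log|z_s|\le-\delta(\theta+cs^2)+C\delta^3.
\]
Also, $|z_s|$ is bounded away from zero and $|1-z_s|\le C(\delta+|s|)$. So
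$|\Log z_s|\le C(\delta+|s|)$. Since $\omega\delta\ge1$, we also have
$|1/w(z_s)|\le CT(\delta+|s|)^3$.

By the arithmetic--geometric mean inequality, the term $CB(\delta+|s|)$ in the
exponent can be absorbed to give
\[
  |f(z_s)|\le\exp\Bigl(-\theta J\delta+CT\delta^3+\frac{CB^2}{T\delta}
  -c'T\delta s^2\Bigr).
\]
The substitution $s=\delta r$ and the bound $T\delta^3\ge1$ show that
\[
  \frac T\delta\int_{-\pi}^{\pi}(\delta+|s|)^3e^{-c'T\delta s^2}ds
  \le T\delta^3\int_{\mathbb R}(1+|r|)^3e^{-c'r^2}dr\le CT\delta^3.
\]
Insert these estimates into \eqref{eq:cauchy} and use
$CT\delta^3\le e^{CT\delta^3}$.
\end{proof}

For $d\ge0$, the bound $E\le e^{-\chi/2}$ follows from
Theorem~\ref{thm:threshold}(i), since $n\le T$. For the other three bounds,
let $v\in V$ be optimal in \eqref{eq:primal}. Thus $|v_j-1|\le E$ for
$0\le j\le T$. Put $M=\|v\|_\infty>0$.

\paragraph{Upper bound on $1-E$ for $d\le0$.}
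Let $c_1=\min\{\delta_0,(2C_0)^{-1/2}\}$ and $\delta=c_1\sqrt{|d|/T}$. If
$\chi<c_1^{-3}$, the claim holds for large enough $C$. Otherwise,
$T^{-1/3}\le\delta\le\delta_0$. Lemma~\ref{lem:local} with $f=z^j$, $J=T$ and
$B=0$ gives
\[
  |v_j|\le Me^{-c_1\chi/2}\qquad(j\ge T).
\]
So $M$ is attained at some $j<T$, and $M\le2$. Consequently,
$1-E\le v_T\le2e^{-c_1\chi/2}$.

\paragraph{Parameters for the lower bounds.}
From now on, put $\Lambda=1+\chi$ and $\delta=(\Lambda/T)^{1/3}$. Then
\[
  \delta\ge T^{-1/3},\qquad T\delta^3=\Lambda,\qquad
  |d|\le T\delta^2=\Lambda/\delta.
\]
It suffices to prove lower bounds of the form $e^{-C\Lambda}$.
Lemma~\ref{lem:dual}(ii) gives $E\ge\theta^T$ and $1-E\ge\lambda^T$. These
suffice if $\delta$ exceeds a fixed constant $\delta_1$, because then
$T\le\Lambda/\delta_1^3$. We may therefore assume that $\delta\le\delta_1$,
where $\delta_1\le\min\{1,\delta_0\}$ is chosen small after all the other
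constants below.

\paragraph{Lower bound on $E$ for $d\ge0$.}
We show that $v$ must decay shortly after time $T$, whereas a very accurate
approximation would stay close to one there.

Let $A=(C_0+4)/\theta$ and $L=\lceil A\Lambda/\delta\rceil$. Then
$L\le2AT\delta^2\le T/4$. Lemma~\ref{lem:local} with $f=z^j$, $J=T+L$ and
$B=0$ gives
\begin{equation}
\label{eq:decay}
  |v_j|\le Me^{-3\Lambda}\le M/16\qquad(j\ge T+L).
\end{equation}

Fix $j$ with $T<j\le T+L$. For an integer $1\le N\le L$, put
$h=\lceil L/N\rceil$, so that $L\le Nh\le2L$. Use the nodes $j_i=T-ih$ for
$0\le i<N$. They lie in $[T-2L,T]$, and $j-j_i\le\min\{2Nh,3L\}$. Their
Lagrange weights $\ell_i$ for evaluation at $j$ satisfy
\[
  \sum_i\ell_i=1,\qquad
  \sum_i|\ell_i|\le\sum_i\frac{(2N)^{N-1}}{i!\,(N-1-i)!}
  =\frac{(4N)^{N-1}}{(N-1)!}\le e^{4N}.
\]
Let $f(z)=z^j-\sum_i\ell_iz^{j_i}$. Apply the integral (Hermite--Genocchi) form
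of the interpolation remainder to $s\mapsto e^{s\Log z}$. For $0<|z|\le1$, it
gives
\[
  |f(z)|\le\frac{(3L|\Log z|)^N}{N!}|z|^{T-2L}
  \le2^{-N}|z|^{T-2L}e^{6L|\Log z|}.
\]
Now apply Lemma~\ref{lem:local} to $2^Nf$, with $J=T-2L$ and $B=6L$. Since
$L\delta\le2A\Lambda$ and $L^2/(T\delta)\le4A^2\Lambda$, we obtain
$|\langle v,f\rangle|\le2^{-N}e^{C_1\Lambda}M$, with $C_1$ independent of $N$.

Choose $N=\lceil C_1\Lambda/\log2\rceil+4$. This is at most $L$ when
$\delta_1$ is small. Then
\begin{equation}
\label{eq:extend}
  |v_j-1|\le e^{4N}E+M/16\qquad(T<j\le T+L).
\end{equation}
Suppose that $e^{4N}E\le1/4$. The bound for $j\le T$, together with
\eqref{eq:decay} and \eqref{eq:extend}, gives $M\le5/4+M/16$. So $M\le4/3$.
At $j=T+L$, the same two displays give $1\le1/4+M/8\le5/12$, a contradiction.
Hence $E>e^{-4N}/4\ge e^{-C\Lambda}$.

\paragraph{Lower bound on $1-E$ for $d\le0$.}
We may assume that $E\ge3/4$ and, by taking $\delta_1$ small, that
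$n\ge\theta T/2$. Let $\sigma$ be optimal in \eqref{eq:dual}. Its negative
coefficients have total absolute value $(1-E)/2$. Define
\[
  G(\zeta)=e^{T\zeta}\sigma(e^{-\zeta})=\sum_{j=0}^T\sigma_je^{(T-j)\zeta}.
\]
Then $G(0)=E$, and $|G|\le1$ for $\Re\zeta\le0$. The maximum principle applied
to $\sigma/b^n$ gives $|G(\zeta)|\le e^{T\Re\zeta}|b(e^{-\zeta})|^n$ for
$\Re\zeta\ge0$. Near zero,
\[
  b(e^{-\zeta})=\frac{\theta-\tanh(\zeta/2)}{\theta+\tanh(\zeta/2)}
  =\exp\Bigl(-\frac\zeta\theta-\beta\zeta^3+O(\zeta^5)\Bigr),
  \qquad\beta=\frac{1-\theta^2}{12\theta^3}>0.
\]
There is therefore $r_0>0$ such that, for $0<r\le r_0$ and $|\zeta|\le r_0$,
\[
  \log|G(r)|\le\frac{|d|r}\theta-\frac{\beta\theta Tr^3}4,\qquad
  \log|G(\zeta)|\le\frac{|d||\zeta|}\theta+2\beta T|\zeta|^3.
\]
Choose $A'>0$ with $A'/\theta-\beta\theta A'^3/4\le-\log4$. Put $r=A'\delta$,
and take $\delta_1$ small enough that $5r\le r_0$. Then $|G(r)|\le1/4$, and
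$|G|\le e^{C_2\Lambda}$ on $|\zeta|\le5r$.

Expand $G(-r+ry)=\sum_mg_my^m$. Cauchy's estimate on $|y|=4$ gives
$|g_m|\le4^{-m}e^{C_2\Lambda}$. Since Poisson probabilities lie in $[0,1]$, we
also have
\[
  g_m=\sum_j\sigma_je^{-(T-j)r}\frac{((T-j)r)^m}{m!}\ge-\frac{1-E}2.
\]
Let $N=\lceil C_2\Lambda/\log2\rceil+3$. Use the last bound for $m<N$ and
Cauchy's estimate for $m\ge N$. This gives
\[
  -\frac12\ge G(r)-G(0)=\sum_mg_m(2^m-1)\ge-2^{N-1}(1-E)-\frac14.
\]
Thus $1-E\ge2^{-N-1}\ge e^{-C\Lambda}$.
\qed

\subsection{Proof of Theorem~\ref{thm:threshold}(ii)}
\label{app:below}

We reduce to finitely many constant values of $\lambda$. Constants now depend
only on $\gamma$. By enlarging $C$, we may assume that $D$ is large. Put
$\alpha=\gamma/4$.

\paragraph{Forming blocks.}
Each time with $\theta_t\ge\alpha^2$ forms its own block. Its label $\theta'$
is $\theta_t$ rounded down to a multiple of $\alpha^3$. Group the other times
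greedily into blocks on which $\sum\theta_t$ lies in
$[\alpha,\alpha+\alpha^2)$. This leaves a remainder with sum less than
$\alpha$. Give these blocks the label $\theta'=\tanh\alpha$.

Put $\lambda'=(1-\theta')/(1+\theta')$. Every block $Q$ satisfies
\[
  \prod_{t\in Q}\lambda_t\le\lambda',\qquad
  \theta'\ge(1-\alpha)\sum_{t\in Q}\theta_t.
\]
For the grouped blocks, this follows from $\lambda_t\le e^{-2\theta_t}$ and
$\tanh\alpha\ge\alpha(1-\alpha^2)$. The labels belong to a finite subset of
$(0,1)$ that depends only on $\gamma$. Let $G$ be its size.

\paragraph{Choosing witnesses.}
Let class $i$ consist of the $m_i$ blocks with label $\theta_i'$. Discard the
classes with $m_i\theta_i'<\alpha D/G$. The remaining classes satisfy
$\sum_im_i\theta_i'\ge(1-2\alpha)D-1$. Put
$n_i=\lfloor(1-\alpha)m_i\theta_i'\rfloor$. For large $D$, each $n_i$ is
positive and
\[
  \sum_in_i\ge(1-3\alpha)D-1-G>(1-\gamma)D\ge k.
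\]
Apply Theorem~\ref{thm:window} with horizon $m_i\ge\alpha D/G$ and constant
parameter $\lambda_i'$. It gives a witness $\varsigma_i$ on $\{0,1\}^{m_i}$ of
order $n_i$ and bias at least $1-Ce^{-cD}$.

\paragraph{Combining witnesses.}
In each retained block, choose numbers $\xi_t^*\in[\lambda_t,1]$ with product
$\lambda'$. Let $y$ have one bit $y_Q$ per retained block. Put
$\xi_t(y)=(\xi_t^*)^{y_Q}$ for $t\in Q$, and $\xi_t(y)=1$ at all other times.
Let $\varsigma=\bigotimes_i\varsigma_i$.

A set $I$ with $|I|\le k$ meets fewer than $n_i$ blocks of some class $i$. The
contribution of that class to $\prod_{t\notin I}\xi_t(y)$ is
$\prod_{Q\text{ in class }i}(\lambda_i')^{y_Q}$ times a function of fewer than
$n_i$ bits. Hence $\sum_y\varsigma(y)\prod_{t\notin I}\xi_t(y)=0$. With
optimal coefficients from \eqref{eq:E},
\[
  E_k\ge\sum_y\varsigma(y)
  \Bigl(1-\sum_{|I|\le k}c_I\prod_{t\notin I}\xi_t(y)\Bigr)
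  =\sum_y\varsigma(y)\ge1-GCe^{-cD}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:single}}
\label{app:single}

Take $u$ and $\lambda$ from \eqref{eq:eta}. Then
$\theta=(1-\lambda)/(1+\lambda)$. Define $d\le0$ and $\chi$ as in
Theorem~\ref{thm:window}, and note that $\chi\le|d|$.

For a constant $c_2\in(0,1/2]$, put $m=\lfloor c_2\chi\rfloor$, $T'=T-m$ and
$N=K^m$. Then $k+1-\theta T'\le-|d|/2$. Theorem~\ref{thm:window} at horizon
$T'$ gives a witness $\varsigma$ of order $k+1$ whose bias $E'>0$ satisfies
\[
  r:=\frac{1-E'}{1+E'}\le C'e^{-c'\chi},
\]
with $c'$ and $C'$ independent of $c_2$. Choose $c_2$ so that
$c_2\log K\le c'/2$. For suitable $c$ and $C$,
\begin{equation}
\label{eq:eps}
  Nr+\frac1N\le Ce^{-c\chi}=\epsilon.
\end{equation}

\paragraph{Construction.}
The keys are the sequences $\kappa\in\cA^m$. In instance $\kappa$, draw
$X\in\{0,1\}^{T'}$ and a hidden answer $R\in\cA^m$ with
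\[
  P_\kappa(X=x,R=\rho)=\frac{\varsigma_-(x)+\varsigma(x)\one\{\rho=\kappa\}}{Z},
  \qquad Z=\frac{1+E'}2+(N-1)\frac{1-E'}2.
\]
The answer equals $\kappa$ with probability $p=1/(1+(N-1)r)\ge1-Nr$. Every
other answer has probability $rp$.

Fix an action $a^\circ$. At times $t<T'$, the demonstrator proposes $a^\circ$
with probability $u\lambda^{X_t}$ and divides the remaining probability
equally among the other actions. At later times it is uniform. This
demonstrator is $\eta$-positive.

Observations are constant before time $T$. The final observation is $R$ if the
first $T'$ executed actions all equal $a^\circ$, and is a blank symbol
otherwise. The utility is
\[
  U=\one\{O_T=(A_{T'},\dots,A_{T-1})\}.
\]
The optimal value is $p$. It is attained by playing $a^\circ$ for $T'$ steps
and then playing $\kappa$.

\paragraph{The four claims.}
The law of $X$ does not depend on $\kappa$. Sequences that produce the blank
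symbol thus satisfy condition (a) of Lemma~\ref{lem:hide}, and the other
sequences satisfy condition (b). This proves (i).

For each $\rho$, the average of $P_\kappa(R=\rho)$ over keys is $1/N$. By (i),
the average value of any depth-$k$ learner is therefore at most $1/N$. Its
worst-case regret is at least $p-1/N$, and \eqref{eq:eps} gives (ii).

The policy $\pi_\mu$ is uniform in the last $m$ steps, so its value is at most
$1/N$ in every instance. Proposition~\ref{prop:imitation} gives (iii).

For (iv), run one episode that forces $a^\circ$ during the first $T'$ steps,
and observe $R$. Output the policy that plays $a^\circ$ for $T'$ steps and then
plays the observed answer. This policy is optimal if that answer is $\kappa$,
which has probability $p\ge1-\epsilon$.
\qed

% ============================================================
\section{Additional Technical Remarks}
% ============================================================

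\subsection{Zero regret from finitely many episodes}
\label{app:zero}

Under positivity, a record consistent with an experiment's rule has positive
probability exactly when $W(\tau)>0$, or equivalently when $p_\mu(\tau)>0$. In
a finite family with a common observational law, the same finite datasets are
therefore possible in every instance.

Suppose that a learner uses a fixed finite number of episodes and has zero
expected regret throughout such a family. On every possible dataset, its
output is then almost surely optimal in all instances at once. An
observational learner could output the same policy. Thus a strict separation
with exactly zero regret after one sampled intervention, as in \cite{yu},
requires a failure of positivity.

\subsection{Private influence that depends on the history}

Suppose that the known ratio in Assumption~\ref{ass:envelope} is a function
$\lambda_t(h,a)\in(0,1)$. Put
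$e(\tau)=E_k\bigl((\lambda_t(h_t,a_t))_t\bigr)$. The proof of
Proposition~\ref{prop:model} treats each trajectory separately. With
coefficients chosen for each $\tau$, it gives
\[
  (1-2e(\tau))W(\tau)\le\frac{\widehat W(\tau)}{1+e(\tau)}\le W(\tau).
\]
A policy $\hat\pi$ that maximizes
$\sum_\tau\pi(\tau)U(\tau)\widehat W(\tau)/(1+e(\tau))$ therefore satisfies
\[
  J_{\cM}(\pi)-J_{\cM}(\hat\pi)\le2\,\E_{\tau\sim P_{\cM}^\pi}[e(\tau)]
  \qquad\text{for every policy }\pi.
\]
By Theorem~\ref{thm:threshold}(i), the sufficient depth is then governed by
$\sum_t\theta_t(h_t,a_t)$ along typical trajectories of an optimal policy.

\subsection{A finite-sample version}
\label{app:sample}

Consider an $\eta$-positive demonstrator with $K$ actions, with $u_t$ and
$\lambda$ as in \eqref{eq:eta}. For each $I$ with $|I|\le k$, run $N$ episodes
with uniformly random actions at the times in $I$. Their trajectory law is
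$K^{-|I|}p_I$. Empirical frequencies thus estimate $p_I$ with expected $\ell^1$
error at most $K^{|I|}\sqrt{|\cT|/N}$.

The polynomial $\sum_Ic_I\prod_{t\notin I}\xi_t$ is bounded by $2$ on
$\{\lambda,1\}^T$. Multilinear interpolation at these points gives
$\sum_I|c_I|\le2(4/(1-\lambda))^T$. Perturbing $\widehat W$ in
\eqref{eq:model} raises the regret bound by at most the $\ell^1$ size of the
perturbation. Since $K$ and $1/u_t$ are both at most $1/\eta$, the plug-in
planner has expected regret at most
\[
  E_k+2\Bigl(\frac4{(1-\lambda)\eta}\Bigr)^T\sqrt{\frac{|\cT|}N}.
\]

\end{document}
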